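# Bilinear form tests with a vanishing denominator

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the size of the bilinear form test can exceed its nominal level when the restriction has a denominator that may be arbitrarily close to zero. In this situation the Wald test can have size one at every critical value. We show that, for a single ratio restriction, the nominal 5% bilinear form test has worst-case asymptotic size 8.9%. We also show that in the Gaussian simultaneous equations model the gradient form of the statistic is boundedly pivotal in finite samples, for every hypothesis on the structural coefficients and any number of instruments.

## 1. Introduction

The aim of this paper is to measure how much the lack of invariance of the bilinear form ($BF$) test can distort its size. Crudu and Osorio (2020) proposed the test as an extension of Terrell's (2002) gradient statistic to extremum estimation. They tried it on the equivalent hypotheses of Gregory and Veall (1985),
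$$H_0^A:\ \beta_2-1/\beta_3=0,\qquad H_0^B:\ \beta_2\beta_3-1=0 .$$
The difficulty with $H_0^A$ is that its denominator may be small. Gárate et al. (2026) give conditions under which the statistic can be made invariant, but note that these fail for this pair, and advise the same caution as for the Wald ($W$) test.

For the classical tests the effect of a small denominator is well understood. Wald intervals for a ratio have worst-case coverage zero (Gleser and Hwang, 1987; Dufour, 1997). In instrumental variables (IV) regression, the $t$-test is repaired by letting its critical value depend on the first stage (Lee et al., 2022) or by restricting endogeneity (Angrist and Kolesár, 2024). The likelihood ratio and Lagrange multiplier statistics are instead *boundedly pivotal*: their null distributions are dominated by one fixed law, so a fixed critical value controls size (Dufour, 1997; Wang and Zivot, 1998). As far as we know, it has not been asked to which group $BF$ belongs.

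Since $BF$ is not invariant and contains the unrestricted estimate of the ratio, one would expect it to behave like $W$. We show that it is boundedly pivotal. For ratio restrictions in extremum estimation we find its exact worst-case size, which for one restriction with a simple pole is 8.9% at the nominal 5% level. The hypothesis $H_0^A$ attains this value. For simultaneous equations we prove a finite sample bound for arbitrary hypotheses, the counterpart of Dufour's bound for the likelihood ratio. We also show that no such bound exists when an overidentified model has unrestricted heteroskedasticity.

The paper is laid out as follows. Section 2 states the results. Section 3 evaluates the bounds and compares the limit theory with the simulations of Crudu and Osorio (2020). Section 4 concludes, and the proofs are in the appendices.

## 2. Size bounds for the bilinear form test

Let $\widehat\beta_n$ maximize an objective function $Q_n(\beta)$, $\beta\in\mathbb R^p$. Let $\widetilde\beta_n$ maximize it subject to $q$ restrictions $g(\beta)=0$, and let $\widetilde\lambda_n$ be the multiplier in the Lagrangian $Q_n-g^\top\lambda$. In the numbering of Crudu and Osorio (2020), we study
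$$BF_4=n\,\widetilde\lambda_n^\top g(\widehat\beta_n),\qquad BF_7=n\,\frac{\partial Q_n(\widetilde\beta_n)}{\partial\beta^\top}(\widehat\beta_n-\widetilde\beta_n).\tag{1}$$
Both are meant for the case $B=-A$, where $A$ is the limiting Hessian and $B$ the limiting variance of the scaled score. In that case their $BF_1$, $BF_2$ and $BF_5$, with the Jacobian of $g$ evaluated at $\widetilde\beta_n$, equal $BF_4$.

The statistic $BF_4$ depends on the choice of $g$, while $BF_7$ depends on the parametrization. They coincide when $g$ is a subvector of $\beta$ minus a constant. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\Phi$ and $\phi$ are the standard normal distribution function and density.

### 2.1. Ratio restrictions

Suppose that $g=h/m$, where $h:\mathbb R^p\to\mathbb R^q$ and $m:\mathbb R^p\to\mathbb R$ are continuously differentiable, and write $H(\beta)=\partial h(\beta)/\partial\beta^\top$. Since $h(\widetilde\beta_n)=0$, the Jacobian of $g$ at $\widetilde\beta_n$ is $H(\widetilde\beta_n)/m(\widetilde\beta_n)$. Hence, if $\widetilde\eta_n$ is the multiplier for the constraint $h=0$,
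$$BF_4=n\,\widetilde\eta_n^\top h(\widehat\beta_n)\;\frac{m(\widetilde\beta_n)}{m(\widehat\beta_n)}.\tag{2}$$
We take (2) as the definition if $m(\widetilde\beta_n)=0$.

Size is a supremum over the null, so we let the true value $\beta_n$ and the functions $h$ and $m$ change with $n$, subject to $h(\beta_n)=0$. In the following assumptions, convergence in $z$ is uniform on compact sets.

**A1.** $\sqrt n(\widehat\beta_n-\beta_n)\stackrel{D}{\to}\mathsf N_p(0,\{-A\}^{-1})$ with $-A$ positive definite, and $\sqrt n(\widetilde\beta_n-\beta_n)=O_p(1)$. Both estimators satisfy their first order conditions with probability tending to one. The Hessian of $Q_n$ at $\beta_n+z/\sqrt n$ converges in probability to $A$.

**A2.** $H(\beta_n+z/\sqrt n)\to H_*$, a constant matrix of rank $q$.

**A3.** For some constants $c_n$, $c_n\,m(\beta_n+z/\sqrt n)\to\mu(z)$, a nonzero polynomial of degree at most $d$, where $d\ge1$.

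Nothing keeps $m(\beta_n)$ away from zero. If the $m$ are nonzero polynomials of degree at most $d$, with arbitrary coefficients, then A3 holds along a subsequence of any sequence: normalize the coefficient vector of $z\mapsto m(\beta_n+z/\sqrt n)$. The same is true for a fixed $m$ of class $C^d$, if $\beta_n$ stays in a compact set on which the derivatives of orders $0,\dots,d$ have no common zero. Indeed, the Taylor polynomial then has norm at least a constant times $n^{-d/2}$, and the remainder is $o(n^{-d/2})$. Thus $d$ is the order of the pole, and $d=1$ is the usual case.

Let $U\sim\mathsf N_q(0,I)$ and define
$$\alpha_{q,d}(\kappa)=\sup_P\ \Pr\{0<\kappa P(U)<\|U\|^2\},$$
where $P$ ranges over the polynomials of degree at most $d$ with $P(0)=1$.

**Proposition 1.** *Under A1–A3, for every $\kappa>0$,*
$$\lim_{n\to\infty}\Pr(BF_4>\kappa)\le\alpha_{q,d}(\kappa),\qquad \lim_{n\to\infty}\Pr(|BF_4|>\kappa)\le 4q\Big(\frac{q+2}{\kappa}\Big)^{1/d}.$$
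*The first bound is the best possible, and so is the exponent $1/d$ in the second.*

*Proof.* See Appendix A.

The bounds depend on the model and the hypothesis only through $q$ and $d$. They apply to the asymptotic size, $\limsup_n\sup\Pr(BF_4>\kappa)$, over any family of null distributions in which every sequence has a subsequence satisfying A1–A3. The next proposition evaluates the leading case.

**Proposition 2.** *(a) We have $\alpha_{1,1}(\kappa)=\sup_{0<t<\sqrt\kappa}\psi(t)$, where*
$$\psi(t)=\Phi\Big(\frac{\kappa t}{\kappa-t^2}\Big)-\Phi(t)+\Phi\Big(-\frac{\kappa}{t}\Big).\tag{3}$$
*If $\kappa$ is the 95% quantile of $\chi^2_1$, then $0.089<\alpha_{1,1}(\kappa)<0.090$.*

*(b) Consider $H_0^A$ with $\beta\in\mathbb R^3$. Suppose that A1 holds with a fixed $A$ along every sequence of null values, as it does in the standard linear regression model. Then, for every $\kappa>0$, the test that rejects when $BF_4>\kappa$ has asymptotic size $\alpha_{1,1}(\kappa)$. The test that rejects when $W>\kappa$ has asymptotic size one.*

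*Proof.* See Appendix B.

**Remark 1.** In IV regression with one instrument, let $\gamma$ and $\pi$ be the reduced form and first stage coefficients, and let $g=\gamma/\pi-\theta_0$. With the efficient minimum distance objective, (2) reads $BF_4=AR\cdot\widetilde\pi/\widehat\pi$, where $AR$ is the statistic of Anderson and Rubin (1949) and Fieller (1954). The 8.9% bound holds for any strength of the instrument and any degree of endogeneity, and allows a heteroskedasticity robust covariance estimator.

**Remark 2.** The regularity of the numerator in A2 is needed. Let $\widehat\beta_n\sim\mathsf N(\beta_n,1/n)$, $Q_n=-\frac12(\beta-\widehat\beta_n)^2$, $g=\beta^2-n^{-2}$ and $\beta_n=1/n$. Then
$$BF_4=\tfrac12n^2(|\widehat\beta_n|-1/n)^2(|\widehat\beta_n|+1/n)$$
diverges, whereas $W\stackrel{D}{\to}\chi_1^2/4$ (see Dufour et al., 2025, for Wald tests of singular restrictions). Thus a pole can break $W$ without breaking $BF_4$, and a singular zero can do the reverse.

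**Remark 3.** The condition $B=-A$ is also needed. Let $\widehat\beta_n\sim\mathsf N_2(\beta_n,I/n)$, $Q_n=\frac12(\beta-\widehat\beta_n)^\top A(\beta-\widehat\beta_n)$, $g=\beta_1/\beta_2$ and $\beta_n=(0,1/n)^\top$. Then $\widetilde\beta_2=\widehat\beta_2+b\widehat\beta_1$ with $b=A_{21}/A_{22}$. The sandwich form $BF_1$ equals $n\widehat\beta_1^2\widetilde\beta_2/\widehat\beta_2$, which converges in distribution to $U_1^2(1+bU_1/U_2)$ for independent standard normal $U_1,U_2$. As $b\to\infty$, this limit exceeds any given $\kappa$ with probability tending to $1/2$.

### 2.2. Simultaneous equations

With several instruments or several endogenous regressors, the restrictions on the reduced form can be singular, and Proposition 1 no longer covers every hypothesis. Consider
$$y=X\beta+u,\qquad X=Z\Pi+V.$$
Here $X$ is $n\times p$, $Z$ is a fixed $n\times k$ matrix of rank $k\ge p$, and the rows of $(u,V)$ are independent centered normal vectors with a common unknown nonsingular covariance matrix. The matrix $\Pi$ is arbitrary and may be zero.

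Put $Y=(y,X)$, $R=(Z^\top Z)^{-1/2}Z^\top Y$, $\Psi=Y^\top Y-R^\top R$ and $b=(1,-\beta^\top)^\top$. Up to a constant, the concentrated average log-likelihood is (Anderson and Rubin, 1949)
$$Q_n(\beta)=-\tfrac12\log\{1+r(\beta)\},\qquad r(\beta)=\frac{\|Rb\|^2}{b^\top\Psi b}.$$
Its maximizer $\widehat\beta_n$ is the limited information maximum likelihood estimator. For hypotheses on $\beta$ the nuisance scores vanish at the restricted estimator, so $BF_7$ is also Terrell's statistic for the full likelihood.

**Proposition 3.** *Let $n\ge2k+7$, $N=k(p+1)$ and*
$$C=2(2p+1)(N+2)\{16eNp(p+1)+1\}.$$
*Let $\beta_0$ be the true coefficient and let $\widetilde\beta_n$ be any estimator with $Q_n(\widetilde\beta_n)\ge Q_n(\beta_0)$. Then, at every parameter value,*
$$\Pr(|BF_7|>\kappa)\le C/\kappa\qquad\text{for all }\kappa>0.$$
*The order $1/\kappa$ is exact: if $\widetilde\beta_n=\beta_0$, then $\liminf_{\kappa\to\infty}\kappa\Pr(BF_7>\kappa)>0$ at every parameter value.*

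*Proof.* See Appendix C.

The restricted estimator under any true hypothesis on $\beta$ satisfies the condition on $\widetilde\beta_n$. This includes subvector, nonlinear and inequality restrictions. The constant $C$ is polynomial in $k$ and $p$, but it is far too large to supply a practical critical value.

The last proposition describes the role of homoskedasticity. Let $p=1$, and let $(\widehat\gamma,\widehat\pi)\in\mathbb R^{2k}$ be normal with mean $(\beta\pi,\pi)$ and an arbitrary known nonsingular covariance matrix. This is the usual limit experiment for heteroskedastic IV regression. The concentrated log-likelihood is the continuously updated criterion
$$Q(\beta)=-\tfrac12(\widehat\gamma-\beta\widehat\pi)^\top\{\operatorname{var}(\widehat\gamma-\beta\widehat\pi)\}^{-1}(\widehat\gamma-\beta\widehat\pi),$$
and the statistic for $H_0:\beta=0$ is $BF_7=Q'(0)\widehat\beta$.

**Proposition 4.** *For every $\kappa>0$, the supremum of the null probability $\Pr(BF_7>\kappa)$ over $\pi$ and the covariance matrix equals $\alpha_{1,1}(\kappa)$ if $k=1$, and is at least $1/4$ if $k\ge2$.*

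*Proof.* See Appendix D.

## 3. Numerical evaluations

### 3.1. Setup

Table 1 is obtained by maximizing (3) numerically. It gives the worst-case size at the chi-square critical value, and the critical value that brings the worst case down to the nominal level.

**Table 1.** The $BF_4$ test for $q=d=1$.

| Nominal level | $\chi^2_1$ critical value | Worst-case size | Corrected critical value |
|---|---|---|---|
| 0.10 | 2.71 | 0.122 | 3.36 |
| 0.05 | 3.84 | 0.089 | 7.82 |
| 0.01 | 6.63 | 0.057 | 44.8 |

For $H_0^A$, let $\sigma^2$ be the asymptotic variance of $\sqrt n\,\widehat\beta_3$ and take $\beta_{3n}=1/\beta_{2n}=\sigma/(a\sqrt n)$ with $a>0$. Appendix B shows that
$$BF_4\stackrel{D}{\to}\frac{U^2}{1+aU},\qquad W\stackrel{D}{\to}U^2(1+aU)^2,\qquad U\sim\mathsf N(0,1).\tag{4}$$
The second limit is the quartic familiar from IV regression with perfect endogeneity (see Lee et al., 2022). In the design of Crudu and Osorio (2020), $\sigma\to1$ as $\beta_3\to0$. Table 2 therefore evaluates (4) at $a=1/(\sqrt n\,\beta_3)$ for their first two scenarios.

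**Table 2.** Rejection probabilities of nominal 5% tests of $H_0^A$. The simulated column is taken from Table 1 of Crudu and Osorio (2020).

| $\beta_3$ | $n$ | $a$ | $W$, simulated | $W$, limit (4) | $BF_4$, limit (4) |
|---|---|---|---|---|---|
| 0.1 | 20 | 2.24 | 0.420 | 0.348 | 0.008 |
| | 50 | 1.41 | 0.282 | 0.247 | 0.024 |
| | 100 | 1.00 | 0.197 | 0.185 | 0.046 |
| | 500 | 0.45 | 0.104 | 0.105 | 0.089 |
| 0.2 | 20 | 1.12 | 0.277 | 0.204 | 0.038 |
| | 50 | 0.71 | 0.171 | 0.141 | 0.074 |
| | 100 | 0.50 | 0.127 | 0.112 | 0.089 |
| | 500 | 0.22 | 0.070 | 0.070 | 0.065 |

### 3.2. Comments on the evaluations

The limit (4) reproduces the simulated Wald rejection rates to within 0.015 at $n=100$ and 0.001 at $n=500$. The $BF$ columns of that study were computed with $BF_7$ in the original coordinates, whose formula does not involve $g$, so they are not comparable with our last column.

The rejection probability of $BF_4$ is not monotone in $a$. It peaks when the denominator is about 2.1 standard errors from zero. Closer to the pole, the factor $m(\widetilde\beta_n)$ in (2) shrinks the statistic and the test becomes conservative.

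These results concern size only. In Remark 1, $BF_4$ is negative whenever $\widetilde\pi$ and $\widehat\pi$ have opposite signs, however large $AR$ is. Rejecting for large $|BF_4|$ removes this defect and is covered by Proposition 1. However, its worst-case size at $\kappa=3.84$ exceeds 0.2, as the choice $P(u)=1+2u/\sqrt\kappa$ shows.

## 4. Concluding remarks

We have shown that a vanishing denominator has a bounded effect on the bilinear form test. For a single ratio restriction with a simple pole, the nominal 5% test has asymptotic size below 9%, and a fixed critical value of about 7.82 restores the 5% level in every model covered by A1–A3. In the Gaussian simultaneous equations model the gradient statistic is boundedly pivotal, like the likelihood ratio and Lagrange multiplier statistics. We have not determined the best constant in Proposition 3. In particular, we do not know whether the 8.9% bound extends to a single coefficient of a just-identified equation with several endogenous regressors.

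## Appendix A. Proof of Proposition 1

*The limit.* Put $\Gamma=\{-A\}^{-1}$, $S=H_*\Gamma H_*^\top$, $\zeta_n=\sqrt n(\widehat\beta_n-\beta_n)$ and $\widetilde\zeta_n=\sqrt n(\widetilde\beta_n-\beta_n)$. Taylor expansions under A1 and A2, together with the first order conditions, give
$$\sqrt n\,h(\widehat\beta_n)=H_*\zeta_n+o_p(1),\qquad H_*\widetilde\zeta_n=o_p(1),$$
$$H(\widetilde\beta_n)^\top\sqrt n\,\widetilde\eta_n=\sqrt n\,\frac{\partial Q_n(\widetilde\beta_n)}{\partial\beta}=\Gamma^{-1}(\zeta_n-\widetilde\zeta_n)+o_p(1).$$
Since $H_*$ has rank $q$, the last line shows that $\sqrt n\,\widetilde\eta_n=O_p(1)$. Multiplying it by $H_*\Gamma$ and substituting back, we find
$$\sqrt n\,\widetilde\eta_n=S^{-1}H_*\zeta_n+o_p(1),\qquad\widetilde\zeta_n=\zeta_n-\Gamma H_*^\top S^{-1}H_*\zeta_n+o_p(1).$$

Let $\zeta\sim\mathsf N_p(0,\Gamma)$, $U=S^{-1/2}H_*\zeta$, $K=\Gamma H_*^\top S^{-1/2}$ and $T=\zeta-KU$. Then $U\sim\mathsf N_q(0,I)$, and $T$ is independent of $U$ because $\operatorname{cov}(\zeta,U)=K$. As $\mu(\zeta)\ne0$ almost surely, (2), A3 and the continuous mapping theorem yield
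$$BF_4\stackrel{D}{\to}L=\|U\|^2\frac{\mu(T)}{\mu(T+KU)}.\tag{A.1}$$

We condition on $T$, the limit of the restricted estimator, as in Moreira (2003). If $\mu(T)=0$, then $L=0$. Otherwise $L=\|U\|^2/P(U)$, where $P(u)=\mu(T+Ku)/\mu(T)$ has degree at most $d$ and $P(0)=1$. The polynomials $\|u\|^2\pm\kappa P(u)$ are nonzero at the origin, so $\Pr(|L|=\kappa)=0$. Both limits in the proposition therefore exist, and averaging over $T$ gives the first bound.

*The tail bound.* We use two known facts.

(F1) A standard normal vector in $\mathbb R^j$ can be realized as a uniform point in the centered ball of random radius $\rho$, where $\rho^2\sim\chi^2_{j+2}$. To obtain $\rho$, append two independent standard normal coordinates and take the norm.

(F2) (Brudnyi and Ganzburg, 1973.) If $\mathcal K\subset\mathbb R^q$ is a convex body, $\mathcal E\subset\mathcal K$ has positive volume and $P$ is a polynomial of degree at most $d$, then
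$$\sup_{\mathcal K}|P|\le(4q\operatorname{vol}\mathcal K/\operatorname{vol}\mathcal E)^d\sup_{\mathcal E}|P|.$$

Fix $P$ with $P(0)=1$ and condition on $\rho$. The event $\|U\|^2>\kappa|P(U)|$ implies $|P(U)|\le\rho^2/\kappa$. The supremum of $|P|$ on the ball is at least one, so by (F2) this event has conditional probability at most $4q(\rho^2/\kappa)^{1/d}$. Jensen's inequality and $\mathsf E\rho^2=q+2$ give the second bound.

*Sharpness.* Take $p=q$, $\widehat\beta_n\sim\mathsf N_q(0,I/n)$, $Q_n=-\frac12\|\beta-\widehat\beta_n\|^2$, $h(\beta)=\beta$ and $m(\beta)=P(\sqrt n\beta)$. Then A1–A3 hold and $BF_4$ has exactly the law of $\|U\|^2/P(U)$. So the first bound cannot be lowered. If $P(u)=(1+u_1)^d$ and $(4\kappa)^{-1/d}\le1/2$, the statistic exceeds $\kappa$ on the event $0<1+U_1<(4\kappa)^{-1/d}$. This event has probability of order $\kappa^{-1/d}$. ∎

## Appendix B. Proof of Proposition 2

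*(a)* By symmetry and continuity it suffices to take $P(u)=1+au$ with $a>0$. The roots of $u^2-\kappa au-\kappa$ are $-t$ and $\kappa/t$, where $a=1/t-t/\kappa$. This relation maps $t\in(0,\sqrt\kappa)$ one-to-one onto $a\in(0,\infty)$, and $1/a=\kappa t/(\kappa-t^2)>t$. Hence
$$\{u:0<\kappa(1+au)<u^2\}=(-1/a,-t)\cup(\kappa/t,\infty),$$
which has normal probability $\psi(t)$.

Now let $\kappa=3.8414\ldots$ and $x=t^2/\kappa$. Differentiation gives $\psi'(t)=\phi(t)\{F_1(x)+F_2(x)-1\}$, where
$$F_1(x)=\frac{1+x}{(1-x)^2}\exp\Big[-\frac{\kappa x}{2}\Big\{\frac1{(1-x)^2}-1\Big\}\Big],\qquad F_2(x)=\frac1x\exp\Big[-\frac\kappa2\Big(\frac1x-x\Big)\Big].$$
The function $F_2$ is increasing, since $(\log F_2)'=-1/x+\kappa(1+x^{-2})/2>0$. Moreover,
$$(1-x)(\log F_1)'=\frac{3+x}{1+x}-\frac\kappa2\,\frac{4x-3x^2+x^3}{(1-x)^2}$$
is decreasing, positive at $0$ and negative at $0.39$. So $F_1$ first rises from $F_1(0)=1$ and then falls, and it is decreasing on $[0.39,1)$. Direct evaluation gives
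$$1.05<F_1(0.39)<1.06,\qquad0.85<F_1(0.42)<0.86,\qquad F_1(0.5)<0.34,$$
$$F_2(0.42)<0.06,\qquad F_2(0.5)<0.12,\qquad F_2(0.8)<0.53.$$

It follows that $\psi'>0$ for $x\le0.39$, and that $\psi'<0$ for $x\in[0.42,0.5]$ and for $x\in[0.5,0.8]$. For $x\ge0.8$ we have $\psi\le\Phi(-1.75)+\Phi(-1.95)<0.07$. The remaining range $0.39\le x\le0.42$ contains $t=1.25$, where $\psi=0.08915$ to five decimals. On this range $|t-1.25|<0.027$ and $|\psi'|\le0.15\,\phi(1.22)<0.029$. Hence $0.0891<\sup\psi<0.08916+0.0008<0.090$.

*(b)* Write $g=h/m$ with $h=s_n(\beta_2\beta_3-1)$ and $m=s_n\beta_3$, for constants $s_n\neq0$. On the null, the gradient of $\beta_2\beta_3-1$ has norm at least $\sqrt2$, and its Hessian is constant. Let $1/s_n$ be this norm at $\beta_n$. Then every sequence of null values has a subsequence satisfying A2, and A3 with $d=1$. By Proposition 1, the asymptotic size of the $BF_4$ test is at most $\alpha_{1,1}(\kappa)$.

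Next take $\beta_{3n}=1/\beta_{2n}=\sigma/(a\sqrt n)$, with $\sigma^2=\Gamma_{33}$, and $s_n=\beta_{3n}$. Then $H_*=(0,0,1)$ and $\mu(z)=1+az_3/\sigma$. In (A.1) we have $T_3=0$ and $\zeta_3=\sigma U$, which gives the first limit in (4). Taking the supremum over $a$ gives the reverse inequality.

Let $G$ be the Jacobian of $g$. Along the same sequence, jointly,
$$\beta_{3n}\,g(\widehat\beta_n)\stackrel{D}{\to}\frac{aU}{1+aU},\qquad\beta_{3n}^2\,G(\widehat\beta_n)\stackrel{D}{\to}\big(0,0,(1+aU)^{-2}\big).$$
Now $W=n\,g(\widehat\beta_n)^2/\{G(\widehat\beta_n)\widehat\Gamma G(\widehat\beta_n)^\top\}$ for a consistent $\widehat\Gamma$, and $n\beta_{3n}^2=\sigma^2/a^2$. This gives the second limit in (4), which tends to infinity almost surely as $a\to\infty$. ∎

## Appendix C. Proof of Proposition 3

We show that $BF_7$ can be large relative to $n\,r(\beta_0)$ only if the data are close to an algebraic hypersurface, and then bound the probability of being that close. This strategy comes from the study of condition numbers (Demmel, 1988). We use the following case of Theorem 1.1 of Basu and Lerario (2023).

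(F3) Let $\mathcal Z\subset\mathbb R^N$, $N\ge2$, be the zero set of a nonzero polynomial of degree at most $\delta$. If $x$ is uniform in a ball of radius $\rho$ with any center, then
$$\Pr\{\operatorname{dist}(x,\mathcal Z)\le\varepsilon\rho\}\le16eN\delta\,\varepsilon .$$

They state this for $\varepsilon\le1/\{(4\delta+1)(N-1)\}$. For larger $\varepsilon$ the right side exceeds one.

*Step 1: the hypersurface.* Put $F=R\Psi^{-1/2}$ and $\ell=\Psi^{-1/2}e_1$, where $e_j$ is the $j$th coordinate vector. To each $\beta$ associate the unit vector $v=\Psi^{1/2}b/\|\Psi^{1/2}b\|$. Then $r(\beta)=\|Fv\|^2$ and $\ell^\top v=1/\|\Psi^{1/2}b\|$.

For fixed $\Psi$, let $\mathcal P$ be the set of $k\times(p+1)$ matrices at which
$$\Delta(F)=\det\big(\ell,\ F^\top F\ell,\ \dots,\ (F^\top F)^p\ell\big)$$
vanishes. If $F^\top F$ has an eigenvector orthogonal to $\ell$, that eigenvector is orthogonal to every column of this determinant, so $F\in\mathcal P$.

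The polynomial $\Delta$ has degree $\delta=p(p+1)$, and it is not identically zero. Indeed, since $k\ge p$, we can choose $F$ so that $F^\top F$ has eigenvalues $0,1,\dots,p$ and no eigenvector orthogonal to $\ell$. Then $\Delta(F)$ is a nonzero multiple of a Vandermonde determinant.

Thus $F\notin\mathcal P$ almost surely. In that case the smallest eigenvalue of $F^\top F$ is simple and its eigenvector is not orthogonal to $\ell$. So $\widehat\beta_n$ exists and is unique, and the associated $\widehat v$ is that eigenvector.

*Step 2: an identity.* Hats and tildes denote evaluation at $\widehat\beta_n$ and $\widetilde\beta_n$. The gradient of $r$ with respect to $b$ at $\widetilde b$ is $2(R^\top R-\widetilde r\,\Psi)\widetilde b/(\widetilde b^\top\Psi\widetilde b)$, which is orthogonal to $\widetilde b$. Since $R^\top R\,\widehat b=\widehat r\,\Psi\widehat b$, we obtain
$$BF_7=n\,\frac{\widetilde r-\widehat r}{1+\widetilde r}\,J,\qquad J=\frac{\widetilde b^\top\Psi\widehat b}{\widetilde b^\top\Psi\widetilde b}=(\widetilde v^\top\widehat v)\,\frac{\ell^\top\widetilde v}{\ell^\top\widehat v}.\tag{C.1}$$

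*Step 3: a deterministic inequality.* We claim that
$$|J|\le1+\frac{\sqrt{\widetilde r}}{\operatorname{dist}(F,\mathcal P)}.\tag{C.2}$$
Write $\widetilde v=c\,\widehat v+s\,w$, where $c^2+s^2=1$ and $w$ is a unit vector orthogonal to $\widehat v$. Put $\tau=\ell^\top w/\ell^\top\widehat v$ and $r_w=\|Fw\|^2$. Then
$$J=c^2+cs\tau,\qquad\widetilde r=c^2\,\widehat r+s^2r_w .$$

If $\tau=0$ the claim is clear. Otherwise choose $\theta\in(-\pi/2,\pi/2)$ with $\tan\theta=-1/\tau$. Let $O$ be the rotation of the plane spanned by $\widehat v$ and $w$ that sends $\widehat v$ to $\widehat v\cos\theta+w\sin\theta$, extended by the identity on the orthogonal complement. The vector $O\widehat v$ is orthogonal to $\ell$ and is an eigenvector of $OF^\top FO^\top$. Hence $FO^\top\in\mathcal P$.

The matrix $(O^\top-I)(O-I)$ is $2-2\cos\theta$ times the projection onto the plane, and $2-2\cos\theta\le\theta^2\le\tan^2\theta$. Therefore
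$$\operatorname{dist}(F,\mathcal P)^2\le\|FO^\top-F\|^2=(2-2\cos\theta)(\widehat r+r_w)\le\frac{\widehat r+r_w}{\tau^2}.$$
It follows that
$$(cs\tau)^2\operatorname{dist}(F,\mathcal P)^2\le c^2s^2(\widehat r+r_w)\le c^2\,\widehat r+s^2r_w=\widetilde r,$$
which proves (C.2).

*Step 4: the upper bound.* Let $\Sigma$ be the covariance matrix of a row of $Y$, and let $v_0=\Sigma^{1/2}b_0/\|\Sigma^{1/2}b_0\|$ with $b_0=(1,-\beta_0^\top)^\top$. Then $R\Sigma^{-1/2}=M+E$, where $M$ is nonrandom, $Mv_0=0$, and $E$ has $N$ independent standard normal entries. The matrix $\Xi=\Sigma^{-1/2}\Psi\Sigma^{-1/2}$ is independent of $E$ and is standard Wishart with $\nu=n-k$ degrees of freedom. So $\xi=v_0^\top\Xi v_0$ and $\operatorname{tr}\Xi-\xi$ are independent, with laws $\chi^2_\nu$ and $\chi^2_{p\nu}$.

By (F1), we may take $E$ to be uniform in a ball of radius $\rho$, with $\rho^2\sim\chi^2_{N+2}$ and $(E,\rho)$ independent of $\Psi$. The assumption on $\widetilde\beta_n$ gives
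$$\widetilde r\le r(\beta_0)=\|Ev_0\|^2/\xi\le\rho^2/\xi .$$

Right multiplication by $\Psi^{1/2}\Sigma^{-1/2}$ sends $F$ to $M+E$ and has operator norm at most $\sqrt{\operatorname{tr}\Xi}$. It sends $\mathcal P$ to a set $\mathcal P'$ that depends on the data only through $\Psi$, and that is again the zero set of a nonzero polynomial of degree $\delta$. Hence
$$D=\operatorname{dist}(M+E,\mathcal P')\le\sqrt{\operatorname{tr}\Xi}\ \operatorname{dist}(F,\mathcal P).$$
Using $0\le\widehat r\le\widetilde r$ and $\operatorname{tr}\Xi/\xi\ge1$ in (C.1) and (C.2), we get
$$|BF_7|\le\omega\Big(1+\frac\rho D\Big),\qquad\omega=\frac{n\rho^2\operatorname{tr}\Xi}{\xi^2}.$$

Put $C_0=16eN\delta$ and condition on $(\rho,\Psi)$. By (F3), for $t>C_0+1$,
$$\Pr(1+\rho/D>t\mid\rho,\Psi)\le\frac{C_0}{t-1}\le\frac{C_0+1}{t},$$
and the final bound is trivial for smaller $t>0$. Taking $t=\kappa/\omega$ and averaging gives $\Pr(|BF_7|>\kappa)\le(C_0+1)\,\mathsf E\omega/\kappa$. Finally, $n\ge2k+7$ implies $\nu\ge8$ and $n\le2(\nu-2)$, so
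$$\mathsf E\omega=n(N+2)\Big\{\frac1{\nu-2}+\frac{p\nu}{(\nu-2)(\nu-4)}\Big\}\le2(2p+1)(N+2).$$

*Step 5: the lower bound.* Let $\widetilde b=b_0$. Choose a positive definite $\Psi_*$ with $b_0^\top\Psi_*e_2\ne0$, and a matrix $R_*$ whose kernel is spanned by $e_2$. Near $(R_*,\Psi_*)$ the smallest eigenvalue of $R^\top R$ relative to $\Psi$ is simple. Its eigenvector $\bar b$, normalized by $\bar b_2=1$, is therefore a smooth function of $(R,\Psi)$.

Since $\widehat b=\bar b/\bar b_1$, (C.1) gives $BF_7=\Lambda/\bar b_1$ with $\Lambda$ smooth. At $(R_*,\Psi_*)$ we have $\widetilde r>0=\widehat r$, so $\Lambda\ne0$ there, while $\bar b_1=0$. The gradient of $\bar b_1$ is nonzero at this point, because $\bar b=e_2+te_1$ along the path $R_*(I-te_1e_2^\top)$. So $\bar b_1$ can be used as a local coordinate.

On a small neighborhood of the point, $BF_7>\kappa$ whenever $\bar b_1$ has the sign of $\Lambda$ and $|\bar b_1|<\inf|\Lambda|/\kappa$. The density of $(R,\Psi)$ is continuous and positive. For large $\kappa$, this event therefore has probability at least a constant times $1/\kappa$. ∎

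## Appendix D. Proof of Proposition 4

*The case $k=1$.* Put $U=\widehat\gamma/\operatorname{sd}(\widehat\gamma)$, $c=\operatorname{cov}(\widehat\pi,U)$ and $\widetilde\pi=\widehat\pi-cU$. Then $\widetilde\pi$ is independent of $U$. We have $Q'(0)=U\widetilde\pi/\operatorname{sd}(\widehat\gamma)$ and $\widehat\beta=\widehat\gamma/\widehat\pi$, so
$$BF_7=\frac{U^2}{1+cU/\widetilde\pi}.$$
Conditioning on $\widetilde\pi$ bounds the rejection probability by $\alpha_{1,1}(\kappa)$. Taking $c=1$, $\pi=1/a$ and $\operatorname{var}(\widetilde\pi)\to0$, for each $a>0$, shows that the supremum equals this bound.

*The case $k\ge2$.* Let $S_1,T_1\sim\mathsf N(0,1)$ and $S_2,T_2\sim\mathsf N_{k-1}(0,I)$ be independent. For constants $\varepsilon,M>0$, set
$$\widehat\gamma=(S_1,\ S_2),\qquad\widehat\pi=(\varepsilon M-MS_1+T_1,\ T_2).$$
This is a null distribution with a nonsingular covariance matrix. We have $-2Q=q_1+q_2$, where
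$$q_1(\beta)=\frac{\{(1+M\beta)S_1-\beta(\varepsilon M+T_1)\}^2}{(1+M\beta)^2+\beta^2},\qquad q_2(\beta)=\frac{\|S_2-\beta T_2\|^2}{1+\beta^2},$$
and $Q'(0)=S_1(\varepsilon M+T_1)+S_2^\top T_2$.

The function $q_2$ is the Rayleigh quotient of a $2\times2$ matrix whose off-diagonal entry is almost surely nonzero. It therefore has a unique minimizer $\beta_*$ on $\mathbb R\cup\{\infty\}$, which is finite and nonzero. Since $q_2(\beta_*)\le\min_\beta\|S_2-\beta T_2\|^2$,
$$\Lambda=q_2(0)-q_2(\beta_*)\ge\frac{(S_2^\top T_2)^2}{\|T_2\|^2},$$
and the right side is a $\chi_1^2$ variable independent of $S_1$.

Fix an outcome with $(S_1-\varepsilon)^2<\Lambda$. Choose $0<\delta<|\beta_*|$ such that $q_2>q_2(\beta_*)+(S_1-\varepsilon)^2$ on $[-\delta,\delta]$. As $M\to\infty$, $q_1\to(S_1-\varepsilon)^2$ uniformly on $|\beta|\ge\delta$. Since $q_1\ge0$, the minimizers of $q_1+q_2$ eventually lie outside $[-\delta,\delta]$, and they converge to $\beta_*$. Hence $BF_7/M\to\varepsilon S_1\beta_*$.

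Replacing $S_2$ by $-S_2$ changes the sign of $\beta_*$ and leaves $\Lambda$ unchanged. By Fatou's lemma,
$$\liminf_{M\to\infty}\Pr(BF_7>\kappa)\ge\tfrac12\Pr\{(S_1-\varepsilon)^2<\Lambda\}\ge\tfrac12\Pr\{(S_1-\varepsilon)^2<\chi^2_1\}.$$
The right side tends to $1/4$ as $\varepsilon\to0$. ∎
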